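# Sharp Bounds for Approximating Partial Order Models by Mallows, Plackett-Luce and Thurstone Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial order model for rank data draws a uniform linear extension of a partial order on $n$ actors, and may then add Mallows noise. Jiang and Nicholls (2024) found that it predicts their data better than small Mallows and Plackett-Luce mixtures. We determine how large this advantage can be for full-length lists as $n$ grows. At any fixed noise level, the worst case over partial orders of the Kullback-Leibler divergence to the best such mixture with $M$ components is
$$\big(\sqrt{n\log n}-\sqrt{\log M}\big)_+^2+o(n\log n).$$
For the noise-free model we also find the worst-case number of components needed to reach a fixed total variation error. Up to factors $e^{O(n)}$ it is $n!$ for Mallows components, $n!/(\log n)^n$ for Plackett-Luce components, and $(\log n)^{n/2}$ for Thurstone components with independent scores and actor-specific variances. For arbitrary independent scores it is $e^{\Theta(n)}$.

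**Keywords:** Partial Order, Linear Extension, Ranking, Mixture Model, Model Comparison, Lower Bound

## 1. Introduction

Rank data are usually modelled as random variation around a consensus. Thurstone (1927) sorts the actors by Gaussian scores. Mallows (1957) weights each list by its distance from a central list. Luce (1959) and Plackett (1975) select actors one at a time in proportion to their weights.

When one consensus is too few, it is common to mix several (Murphy and Martin, 2003; Mollica and Tardella, 2017). With $n!$ components a mixture can approximate any distribution on lists; Batorski and Swoboda (2026) record this for Plackett-Luce. If we only wish to approximate the first choice from each subset of actors, a nearly linear number of Plackett-Luce components suffices (Chierichetti et al., 2021). That result does not control the likelihood of a whole list.

Partial order models replace the consensus by a hierarchy in which some actors are incomparable (Nicholls and Muir Watt, 2011; Jiang et al., 2023; Li et al., 2026). Jiang and Nicholls (2024) add ties and Mallows noise. On medieval witness lists, their model has a higher expected log predictive density (elpd) than Mallows and Plackett-Luce mixtures with up to ten components. They point out that their model is itself a mixture, with a component for each linear extension, and they ask whether total order models could mimic it. The comparisons in this literature are empirical. We know of no earlier sharp bounds on the size of mixture required.

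This paper makes three contributions. First, we find to leading order the largest elpd advantage a partial order model can have over Mallows and Plackett-Luce mixtures of each size. Second, for noise-free lists and four families of components, we find the worst-case size at which mixtures catch up in total variation. Third, we give three decompositions, valid for every partial order, which show that our lower bounds are sharp. All results concern full-length lists and large $n$.

The decompositions use the polytopes of Stanley (1986) and the weights used by Kahn and Kim (1995). The closest combinatorial work is Cardinal et al. (2010). Their results imply that every partial order extends to a bucket order keeping a fraction $e^{-O(n\log\log n)}$ of its linear extensions. We show that covering most linear extensions can nevertheless take $n!^{1-o(1)}$ such bucket orders.

The remainder of this section gives an example and notation. Section 2 defines the models, Section 3 gives the decompositions, and Section 4 states the main results. Longer proofs are in the appendices.

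### 1.1. Motivation

Consider a queue containing strictly ranked clergy and a fraction $\varphi$ of laymen who have no rank. The clergy keep their order exactly, while a layman may stand anywhere.

Informally, a Mallows or Plackett-Luce component blurs all the actors in one part of the list by the same amount, say $n^{1-\gamma}$ places. Blurring the clergy loses $(1-\varphi)(1-\gamma)\,n\log n$ in log-likelihood. Locating the laymen to this precision takes $\log M\approx\varphi\gamma\, n\log n$. The worst $\varphi$ for a given $M$ gives the formula in the abstract. We prove that no such mixture does better on this example, and that no partial order is harder, to leading order.

### 1.2. Partial orders

Let $\mathcal H_{[n]}$ be the set of partial orders on $[n]=\{1,\dots,n\}$. A list is a *linear extension* of $h$ if $u$ comes before $v$ whenever $u\succ_h v$. Write $\mathcal L[h]$ for the set of linear extensions and $L(h)$ for their number. A *bucket order* splits the actors into successive blocks, with each block above the next and no relations inside a block.

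**Definition 1 (The $(r,b,f)$-Order).** This order on $n=rb+f$ actors consists of a bucket order with $r$ blocks of size $b$, and $f$ *free* actors comparable with no one.

It is vertex-series-parallel, and the free actors can be taken as one tied group in the sense of Jiang and Nicholls (2024). The queue above has $b=1$.

Logarithms are natural unless marked, $H$ is entropy, and $x_+=\max(x,0)$. We take $n$ sufficiently large. Implied constants depend only on the fixed parameters $\theta$ and $\varepsilon$ introduced below. We often use
$$\#\{z\in\mathbb Z^n:\|z\|_1\le An\}\le 2^n\binom{\lfloor An\rfloor+n}{n}\le(2e(A+1))^n.\tag{1}$$

## 2. Models for list data

### 2.1. The Partial Order Model

Let $d$ be the Kendall-tau distance. The Mallows law with centre $c$ and dispersion $\lambda\ge0$ gives the list $y$ probability $e^{-\lambda d(c,y)}/\Psi_n(\lambda)$, where $\Psi_n(\lambda)=\prod_{i=1}^n\sum_{j=0}^{i-1}e^{-\lambda j}$.

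**Definition 2 (Partial Order Model; Jiang and Nicholls, 2024).** Let $P_h$ be the uniform law on $\mathcal L[h]$. For $\theta>0$, draw $\ell\sim P_h$ and then draw $Y$ from the Mallows law with centre $\ell$ and dispersion $\theta$. The law of $Y$ is $P_{h,\theta}$. We put $P_{h,\infty}=P_h$.

Equivalently $Y_i=\ell_{\pi(i)}$, where $\pi$ is an independent Mallows permutation centred at the identity. The counts $\xi_k=\#\{i<k:\pi(i)>\pi(k)\}$ determine $\pi$ and sum to $d(\ell,Y)$. They are independent, with $\Pr(\xi_k=j)\propto e^{-\theta j}$ for $0\le j<k$ (Fligner and Verducci, 1986). Hence $E\xi_k^2=O(1)$ and $H(\pi)=O(n)$. Since $H(Y\mid\pi)=H(\ell)$,
$$\log L(h)\le H(Y)\le\log L(h)+O(n).\tag{2}$$

### 2.2. Mixture Models

**Definition 3 (Component Families).**

- $\mathrm{Mal}$ is the family of all Mallows laws.
- $\mathrm{PL}$ is the family of Plackett-Luce laws $Q(y)=\prod_i w_{y_i}/S_i$, where $w_v>0$ and $S_i=\sum_{k\ge i}w_{y_k}$.
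- $\mathrm{Ind}$ is the family of laws obtained by listing the actors in increasing order of independent scores $X_v$ with arbitrary densities.
- $\mathrm{Th}\subset\mathrm{Ind}$ is the Thurstone family, in which $X_v\sim N(\mu_v,\sigma_v^2)$.

A mixture of size $M$ is a convex combination of at most $M$ laws from the family, each with its own parameters.

Exponential scores with rates $w_v$ give the Plackett-Luce law, so $\mathrm{PL}\subset\mathrm{Ind}$.

## 3. Decompositions for Linear Extensions

### 3.1. Blocks of Equal Size

Let $\Omega_h(q)$ count the maps $z:[n]\to\{0,\dots,q-1\}$ with $z_u\le z_v$ whenever $u\succ_h v$. It bounds the number of bucket orders obtained by cutting linear extensions into $q$ blocks at fixed positions.

**Proposition 1.** *For every $h\in\mathcal H_{[n]}$ and integer $1\le q\le n$,*
$$\Omega_h(q)\le e^{3n}L(h)^{\log q/\log n}.$$

Proof: see Appendix A.

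### 3.2. Bucket Orders

Those blocks may contain comparable actors. If we forbid this, we get an exact decomposition with more parts.

**Proposition 2.** *For every $h\in\mathcal H_{[n]}$, the set $\mathcal L[h]$ is a disjoint union of at most $(n+1)!\,(6e/\log n)^n$ sets $\mathcal L[B]$, where each $B$ is a bucket order.*

Proof: see Appendix B.

### 3.3. Boxes

The *order polytope* is $O(h)=\{x\in[0,1]^n:x_u\le x_v\text{ whenever }u\succ_h v\}$. Sorting a uniform point of $O(h)$ gives a draw from $P_h$. A *box* is a product of intervals, so a uniform point of a box has independent coordinates.

**Proposition 3.** *For every $h\in\mathcal H_{[n]}$ there are at most $e^{18n}$ disjoint boxes in $O(h)$ which fill all but a fraction $2e^{-n}$ of its volume.*

Proof: see Appendix C.

Li and El Gamal (2017) split convex sets into dyadic cubes to make the coordinates conditionally independent. We adapt that idea by giving each actor its own dyadic scale.

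## 4. Model Comparison

### 4.1. Predictive Loss

For a family $\mathcal F$, let
$$\Gamma_{\mathcal F}(h,\theta,M)=\inf_Q\mathrm{KL}(P_{h,\theta}\,\|\,Q),$$
where $Q$ ranges over $\mathcal F$-mixtures of size $M$. When the data follow $P_{h,\theta}$, this is the expected log predictive density lost per list by the best mixture of that size.

**Proposition 4 (The Largest Predictive Advantage).** *Fix $\theta\in(0,\infty]$ and let $\mathcal F$ be $\mathrm{Mal}$, $\mathrm{PL}$ or $\mathrm{Mal}\cup\mathrm{PL}$. Uniformly in $M\ge1$,*
$$\max_{h\in\mathcal H_{[n]}}\Gamma_{\mathcal F}(h,\theta,M)=\big(\sqrt{n\log n}-\sqrt{\log M}\big)_+^2+O\big(n\sqrt{\log n\,\log\log n}\big).$$
*The lower bound holds for an $(n-f,1,f)$-order, with $f$ depending on $n$ and $M$.*

Proof: see Appendix D.

The uniform law on lists never loses more than $\log n!$. So if $\log M=o(n\log n)$, there are hierarchies on which the best mixture predicts no better than pure noise, to leading order. With $\sqrt{n!}$ components the worst loss still exceeds $0.08\,n\log n$.

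Actor-specific variances change the picture.

**Proposition 5.** *For every $h\in\mathcal H_{[n]}$ and $M\ge e^{18n}+1$, we have $\Gamma_{\mathrm{Th}}(h,\infty,M)\le0.18\,n$.*

*Proof.* In each box of Proposition 3, replace each uniform score by a normal score with the same mean and variance. The divergence is $\frac12\log(\pi e/6)<0.177$ per actor, and sorting cannot increase it. Replace the law on the uncovered part by the uniform law on lists, which lies in $\mathrm{Th}$. Joint convexity of the divergence gives the bound $0.177n+2e^{-n}\log n!$. ∎

### 4.2. The Number of Components

Let $N_{\mathcal F}(n,\varepsilon)$ be the least $M$ such that, for every $h\in\mathcal H_{[n]}$, the noise-free law $P_h$ is within total variation distance $\varepsilon$ of an $\mathcal F$-mixture of size $M$.

**Proposition 6 (Mixture Size in the Noise-Free Case).** *Fix $\varepsilon\in(0,1)$. Then $\log N_{\mathcal F}(n,\varepsilon)$ is as follows.*

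| Family $\mathcal F$ | $\log N_{\mathcal F}(n,\varepsilon)$ |
|---|---|
| $\mathrm{Mal}$ | $n\log n+O(n)$ |
| $\mathrm{PL}$ | $n\log n-n\log\log n+O(n)$ |
| $\mathrm{Th}$ | $\frac12\,n\log\log n+O(n)$ |
| $\mathrm{Ind}$ | $\Theta(n)$ |

Proof: see Appendix E.

The second row shows that Proposition 2 is sharp up to $e^{O(n)}$. The last shows that Proposition 3 is sharp apart from the constant 18. The factor $\frac12$ comes from Gaussian tails: a score which leaves an interval with probability only $n^{-c}$ has a standard deviation smaller than the interval by a factor of order at least $\sqrt{\log n}$.

## 5. Conclusion and Future Work

The predictive advantage observed by Jiang and Nicholls (2024) can grow to order $n\log n$ per list, even for one chain and one tied group. In the worst case, Mallows and Plackett-Luce mixtures reduce it to $o(n\log n)$ only with $n!^{1-o(1)}$ components. Thurstone mixtures with actor-specific variances need far fewer in the noise-free case, and may be a more demanding benchmark.

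These are asymptotic worst-case statements. They do not quantify the advantage on the short witness lists analysed in that paper. We leave open the rates for a typical draw from its prior, and the version of Proposition 6 with Mallows noise.

## References

Batorski, P., Swoboda, P., 2026. PLR: Plackett-Luce for reordering in-context learning examples. arXiv:2603.21373.

Cardinal, J., Fiorini, S., Joret, G., Jungers, R.M., Munro, J.I., 2010. An efficient algorithm for partial order production. SIAM J. Comput. 39.

Chierichetti, F., Kumar, R., Tomkins, A., 2021. Light RUMs. Proc. ICML.

Fishburn, P.C., 1970. Intransitive indifference with unequal indifference intervals. J. Math. Psychol. 7.

Fligner, M.A., Verducci, J.S., 1986. Distance based ranking models. J. R. Stat. Soc. B 48.

Jiang, C., Nicholls, G.K., 2024. Non-parametric Bayesian inference for partial orders with ties from rank data observed with Mallows noise. arXiv:2408.14661.

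Jiang, C., Nicholls, G.K., Lee, J.E., 2023. Bayesian inference for vertex-series-parallel partial orders. Proc. UAI.

Kahn, J., Kim, J.H., 1995. Entropy and sorting. J. Comput. Syst. Sci. 51.

Li, C.T., El Gamal, A., 2017. Distributed simulation of continuous random variables. IEEE Trans. Inf. Theory 63.

Li, D., Nicholls, G.K., Lee, J.E., Jiang, C., 2026. Hierarchical partial-order models for ranking. arXiv:2606.25062.

Luce, R.D., 1959. Individual Choice Behavior. Wiley.

Mallows, C.L., 1957. Non-null ranking models. I. Biometrika 44.

Mollica, C., Tardella, L., 2017. Bayesian Plackett-Luce mixture models for partially ranked data. Psychometrika 82.

Murphy, T.B., Martin, D., 2003. Mixtures of distance-based models for ranking data. Comput. Stat. Data Anal. 41.

Nicholls, G.K., Muir Watt, A., 2011. Partial order models for episcopal social status in 12th century England. Proc. IWSM.

Plackett, R.L., 1975. The analysis of permutations. Appl. Stat. 24.

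Stanley, R.P., 1986. Two poset polytopes. Discrete Comput. Geom. 1.

Thurstone, L.L., 1927. A law of comparative judgment. Psychol. Rev. 34.

Wyner, A.D., 1975. The common information of two dependent random variables. IEEE Trans. Inf. Theory 21.

## Appendix A. Proof of Proposition 1

The *chain polytope* $C(h)\subseteq[0,1]^n$ consists of the nonnegative vectors whose sum along every chain of $h$ is at most one. Stanley (1986) shows that
$$g_v(x)=x_v-\max\big(\{0\}\cup\{x_u:u\succ_h v\}\big)$$
defines a volume-preserving bijection $g:O(h)\to C(h)$, and that both sets have volume $V=L(h)/n!$. Reversing the order shows that the same holds for
$$g'_v(x)=\min\big(\{1\}\cup\{x_u:v\succ_h u\}\big)-x_v.$$

Following Kahn and Kim (1995), let $a$ maximise $\prod_va_v$ over $C(h)$. Then
$$\sum_v\frac{g_v}{a_v}\le n\ \text{ for all }g\in C(h),\qquad\frac1n\le a_v\le1,\qquad\prod_va_v\le V\le e^n\prod_va_v.\tag{3}$$
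The first inequality is the optimality condition for $\sum_v\log a_v$. Applying it to unit vectors gives $a_v\ge1/n$. The volume bounds hold because $\prod_v[0,a_v]\subseteq C(h)$ and $1\le e^{n-\sum_v g_v/a_v}$ on $C(h)$.

If $z$ is counted by $\Omega_h(q)$, then $k=q\,g(z/q)$ is a nonnegative integer vector. It determines $z$ and satisfies $\sum_vk_v/(qa_v)\le n$. Therefore
$$\Omega_h(q)\le e^n\prod_v\sum_{j\ge0}e^{-j/(qa_v)}\le e^n\prod_v(1+qa_v).$$
Put $\gamma=\log q/\log n\in[0,1]$. By (3), both $1$ and $qa_v$ are at most $(na_v)^\gamma$. Hence
$$\Omega_h(q)\le(2e)^n(n^nV)^\gamma\le(2e^2)^nL(h)^\gamma\le e^{3n}L(h)^\gamma.\qquad∎$$

## Appendix B. Proof of Proposition 2

Given $\ell\in\mathcal L[h]$, take as the first block its longest prefix of pairwise incomparable actors. If an actor follows, call it a *cut* and give it a block of its own. Repeat on the rest of the list.

Permuting actors within blocks gives another linear extension. It has the same blocks, because each cut remains below some member of the preceding block. The sets $\mathcal L[B]$ for the resulting bucket orders therefore partition $\mathcal L[h]$.

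A bucket order with $k$ cuts has at most $2k+1$ blocks. If their sizes are $b_j$, convexity of $x\log x$ gives
$$L(B)=\prod_jb_j!\ge\prod_j(b_j/e)^{b_j}\ge\Big(\frac n{e(2k+1)}\Big)^n.$$

Suppose $x\in O(h)$ sorts to a list with cut set $S$, where $|S|=k$. Each $v\in S$ has some $u\succ_h v$ in the preceding block, so $g_v(x)\le x_v-x_u$. These intervals $(x_u,x_v)$ are disjoint, so $\sum_{v\in S}g_v(x)\le1$. This condition defines a subset of $[0,1]^n$ of volume $1/k!$. Each linear extension occupies volume $1/n!$, so at most $2^nn!/k!$ of them have $k$ cuts.

The number of parts is thus at most
$$n!\,(2e)^n\sum_{k=0}^n\frac1{k!}\Big(\frac{2k+1}n\Big)^n.$$
Each summand is at most $(3/\log n)^n$. This is immediate for $k\le n/\log n$. For $k=sn/\log n$ with $s>1$, it follows from $k!\ge(k/e)^k\ge e^{sn/2}\ge s^n$. ∎

## Appendix C. Proof of Proposition 3

Ignore the null set of points with equal or dyadic rational coordinates. For $x\in O(h)$, let $I_v(x)$ be the largest open dyadic subinterval of $(0,1)$ which contains $x_v$ and contains no $x_u$ with $u$ comparable to $v$. Put $R(x)=\prod_vI_v(x)$.

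Dyadic intervals are nested or disjoint. For comparable $u,v$ the intervals $I_u(x)$ and $I_v(x)$ cannot be nested, so they are disjoint. Hence $R(x)\subseteq O(h)$.

Let $x'\in R(x)$. Then $I_v(x)$ contains $x'_v$ and no $x'_u$ with $u$ comparable to $v$. If $I_v(x)$ has a dyadic parent, that parent contains $x_u$ for some comparable $u$. The interval $I_u(x)$ meets the parent and misses $I_v(x)$, so it lies inside the parent, and so does $x'_u$. Thus $R(x')=R(x)$, and the boxes partition $O(h)$.

The same observation about the parent gives $|I_v(x)|\ge\frac12\min(g_v(x),g'_v(x))$. With $W(g)=\prod_v\max(1,a_v/g_v)$, this and (3) give
$$\mathrm{vol}\,R(x)\ge\frac{(2e)^{-n}V}{W(g(x))\,W(g'(x))}.$$

For uniform $x$, both $g(x)$ and $g'(x)$ are uniform on $C(h)$. By (3) their density is at most $e^n\prod_va_v^{-1}e^{-g_v/a_v}$. For either of them,
$$E\sqrt W\le e^n\Big(\int_0^\infty\max(1,s^{-1/2})e^{-s}\,ds\Big)^n\le(3e)^n,$$
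so $\Pr(W>e^{8n})\le e^{-n}$. With probability at least $1-2e^{-n}$, then, $\mathrm{vol}\,R(x)\ge e^{-18n}V$. At most $e^{18n}$ of the disjoint boxes are that large. ∎

## Appendix D. Proof of Proposition 4

Write $\Lambda=n\log n$.

### D.1. Upper Bound

Fix $h$ and put
$$s=\frac{\log L(h)}\Lambda\in[0,1],\qquad\mu=\frac{(\log M-3n)_+}\Lambda,\qquad\gamma=\min(1,\mu/s),$$
with $\gamma=1$ if $s=0$. Let $q=\lfloor n^\gamma\rfloor$ and $t=\lceil n/q\rceil\le4n^{1-\gamma}$.

Cut each linear extension into blocks of $t$ positions, the last possibly shorter. By Proposition 1, the number $N$ of bucket orders obtained is at most $e^{3n+\gamma s\Lambda}$. This is at most $M$ if $\mu>0$, while $N=1$ if $\mu=0$.

For each such bucket order $B$ we give a component $Q_B$, in either family, satisfying
$$E[-\log Q_B(Y)\mid\ell]\le n\log t+O(n)\quad\text{for }\ell\in\mathcal L[B].\tag{4}$$

For Mallows, take any centre $c\in\mathcal L[B]$ and dispersion $1/t$. Then $d(c,Y)\le nt/2+\sum_k\xi_k$ and $\Psi_n(1/t)\le(1+t)^n$, which gives (4).

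For Plackett-Luce, give weight $2^{-j}$ to each actor in block $j$. Let $m_i=\min_{k\ge i}\pi(k)$. Then $S_i\le2t\,2^{-\lceil m_i/t\rceil}$ and $w_{Y_i}=2^{-\lceil\pi(i)/t\rceil}$, so $S_i/w_{Y_i}\le2t\,2^{\pi(i)-m_i}$. Since $k-\pi(k)\le\xi_k$,
$$\sum_i(\pi(i)-m_i)=\sum_i(i-m_i)\le\sum_k\sum_{i\le k}(i-\pi(k))_+\le\sum_k\xi_k^2.$$
This again gives (4).

Mix the $Q_B$ with equal weights. By (2) and (4), the divergence is at most
$$\log N+n\log t-s\Lambda+O(n)\le(1-\gamma)(1-s)\Lambda+O(n).$$
If $\gamma<1$, then $\gamma s=\mu<1$ and $\gamma+s\ge2\sqrt\mu$. So in all cases $(1-\gamma)(1-s)\le(1-\sqrt\mu)_+^2$. Finally, $\sqrt\mu$ is within $\sqrt{3/\log n}$ of $\sqrt{\log M/\Lambda}$, and $(1-x)_+^2$ is 2-Lipschitz for $x\ge0$. The upper bound follows.

### D.2. A Property of Single Components

**Claim 1.** *Let $Q\in\mathrm{Mal}\cup\mathrm{PL}$. Each list $y$ can be cut into consecutive blocks, giving a bucket order $B_Q(y)$, so that $B_Q$ takes at most $\exp(n\log\log n+O(n))$ values and*
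$$Q(y)\le e^{2n}\prod_vb_v^{-1},$$
*where $b_v$ is the size of the block containing $v$.*

*Proof.* If $Q(y)\le n^{-n}$, use a single block. Suppose $Q(y)>n^{-n}$.

For Plackett-Luce, give the actor $v=y_i$ the level $k_v=\lfloor\log_2S_i\rfloor$, and take the level sets as blocks. In a block of size $b$ and level $k$, the weights sum to less than $2^{k+1}$ and each $S_i\ge2^k$. By the arithmetic-geometric mean inequality, the block contributes at most $(2/b)^b$ to $Q(y)$.

The integers $z_v=k_v-\lfloor\log_2w_v\rfloor\ge0$ determine the bucket order. Since $w_v/S_i\le2^{1-z_v}$, they sum to at most $n(1+\log_2n)$. Now apply (1).

For Mallows with centre $c$ and dispersion $\lambda$, use blocks of $t=\min(n,\lceil1/\lambda\rceil)$ positions, with $t=n$ if $\lambda=0$. The bound on $Q(y)$ follows from
$$\Psi_n(\lambda)\ge\prod_i\frac{\min(i,t)}e\ge e^{-2n}t^n.$$
If $t=n$ there is one bucket order. Otherwise $d(c,y)/t\le\lambda d(c,y)\le\Lambda$. The total displacement of the actors between $c$ and $y$ is at most $2d(c,y)$, since an adjacent swap moves two actors by one place. The vectors of block indices for $c$ and $y$ therefore differ by at most $n+2\Lambda$ in $\ell^1$ norm. Apply (1) again. ∎

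### D.3. Lower Bound

Let $h$ be the $(n-f,1,f)$-order, with free set $F$ and $\varphi=f/n>0$. Let $Y\sim P_{h,\theta}$, and let $Q=\sum_{j\le M}\omega_jQ_j$ have components in $\mathrm{Mal}\cup\mathrm{PL}$.

As in Wyner (1975), we bound the number of components through the information carried by the component label. Draw $J$ with $\Pr(J=j\mid Y)=\omega_jQ_j(Y)/Q(Y)$, and let $R=I(J;Y)\le\log M$ be the mutual information. Put $B=B_{Q_J}(Y)$ and $D=E\sum_v\log b_v$.

We have
$$-\log Q(Y)=-\log Q_J(Y)+\log\frac{\Pr(J\mid Y)}{\omega_J}.$$
The last term has mean $R+\mathrm{KL}(\mathrm{law}(J)\,\|\,\omega)\ge R$. Also $L(h)\le n^f$. Claim 1 and (2) give
$$\mathrm{KL}(P_{h,\theta}\|Q)\ge D+R-\varphi\Lambda-O(n).\tag{5}$$

The relative order $Y_F$ of the free actors is uniform, by symmetry. Hence
$$\begin{aligned}\varphi\Lambda-2n\le\log f!&\le R+H(B\mid J)+H(Y_F\mid B)\\&\le R+n\log\log n+O(n)+E\sum_{v\in F}\log b_v.\end{aligned}\tag{6}$$

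We next show that the free actors take no more than their share of the large blocks:
$$E\sum_{v\in F}\log b_v\le\varphi D+O(n).\tag{7}$$
The positions of $F$ form a uniform $f$-subset of $[n]$ in $\ell$, and hence in $Y$. For a set $I$ of positions, let $\Delta(I)=\big|\#\{i\in I:Y_i\in F\}-\varphi|I|\big|$. For fixed $I$, the hypergeometric variance gives $E\Delta(I)\le\sqrt{|I|}$. Let $\Delta_k$ be the sum of $\Delta(I)$ over the integer intervals $((j-1)2^k,j2^k]$ contained in $[n]$. Then $E\Delta_k\le n2^{-k/2}$.

A block of size $b\in[4^k,4^{k+1})$ consists of such intervals and at most $2\sqrt b$ further positions. Summing over the blocks $I$ of $B$,
$$\sum_I\Delta(I)\log|I|\le\sum_{k\ge0}(k+1)(\log4)\Delta_k+\sum_I2\sqrt{|I|}\log|I|.$$
The right side has mean $O(n)$, which proves (7).

By (6) and (7), $\varphi D\ge\varphi\Lambda-R-2n\log\log n$. Put $\mu'=(\log M+2n\log\log n)/\Lambda$. Substituting in (5) and using $R\le\log M$ gives
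$$\mathrm{KL}(P_{h,\theta}\|Q)\ge(1-\varphi)(1-\mu'/\varphi)\Lambda-O(n\log\log n).$$
If $\mu'<1$, take $f=\lceil n\sqrt{\mu'}\rceil$. The coefficient of $\Lambda$ is then at least $(1-\sqrt{\mu'})^2-1/n$. If $\mu'\ge1$, use the lower bound zero. Since $\sqrt{\mu'}$ is within $\sqrt{2\log\log n/\log n}$ of $\sqrt{\log M/\Lambda}$, the proposition follows. ∎

## Appendix E. Proof of Proposition 6

### E.1. Upper Bounds

Point masses are limits of Mallows laws, so $N_{\mathrm{Mal}}\le n!$. For a bucket order $B$, the law $P_B$ is the limit of Plackett-Luce laws with weight $A^{-j}$ on block $j$ as $A\to\infty$. Proposition 2 therefore gives the bound for $\mathrm{PL}$. Proposition 3 gives it for $\mathrm{Ind}$. For $\mathrm{Th}$ we need the following.

**Claim 2.** *Let $\kappa\ge2$ and $\sigma_j=2^{-j}/\kappa$. There is a random pair $(J,Z)$, with $J$ a positive integer and $Z\in\sigma_J\mathbb Z$, such that $E(J+|Z|)=O(1)$ and the mixture of the laws $N(Z,\sigma_J^2/2)$ is within total variation $O(e^{-\kappa^2/6})$ of the uniform law on $[0,1]$. The constants are absolute.*

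*Proof.* Let $\nu_\sigma$ be the $N(0,\sigma^2)$ density and $K_j=[2^{-j},1-2^{-j}]$. The function $1_{K_j}*\nu_{\sigma_j}$ vanishes for $j=1$ and tends to $1_{[0,1]}$ in $L^1$. Telescoping gives
$$1_{[0,1]}=\sum_{j\ge2}m_j*\nu_{\sigma_j},\qquad m_j=1_{K_j}-1_{K_{j-1}}*\nu_{\sqrt3\sigma_j}.$$
The function $m_j$ has integral $2^{1-j}$. It is nonnegative on $K_j$ and nonpositive elsewhere. The distance from $K_{j-1}$ to the complement of $K_j$ is $\kappa\sigma_j$. So, with $\zeta$ standard normal, the negative part of $m_j$ has mass at most
$$2\sigma_jE(\sqrt3\zeta-\kappa)_+\le2^{-j}e^{-\kappa^2/6}.$$
Drop the negative parts and normalise. Up to the stated error we obtain a mixture of laws $N(Z_0,\sigma_{J_0}^2)$, with $Z_0\in[0,1]$ and $\Pr(J_0=j)\le3\cdot2^{-j}$.

We now discretise the means with no further error. Let $z'$ be the point of $\sigma\mathbb Z$ nearest to $z$. There is an absolute $c\in(0,1)$ with $\nu_{\sqrt3\sigma/2}(x-z)\ge c\,\nu_{\sigma/2}(x-z')$ for all $x$, because the left side has the larger variance and $|z-z'|\le\sigma/2$. Convolving with $\nu_{\sigma/2}$ gives
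$$N(z,\sigma^2)=c\,N(z',\sigma^2/2)+(1-c)\,\rho,$$
where $\rho$ is a mixture of normal laws with standard deviation $\sigma/2$.

Apply this with $\sigma=\sigma_{J_0}$, then to the components of $\rho$, and continue until the first term is selected. The number of steps is geometric, so $EJ=O(1)$. Finally, $Z$ is the conditional mean of a draw $X$ from the mixture, so $E|Z|\le E|X|\le2$. ∎

Take $\kappa=4\sqrt{\log n}$. Choose one of the boxes of Proposition 3 with probability proportional to its volume, and apply Claim 2 independently to each side, rescaled. This gives a countable Thurstone mixture within $o(1)$ of $P_h$.

Keep only the labels with $\sum_v(J_v+|Z_v|)\le An$, and renormalise. For a large constant $A$ this discards mass at most $\varepsilon/2$. The number of labels kept for each box is at most
$$e^{2An}\Big(\sum_{j\ge1}\sum_{z\in\sigma_j\mathbb Z}e^{-2j-2|z|}\Big)^n\le e^{2An}\Big(\sum_{j\ge1}e^{-2j}(1+\kappa2^j)\Big)^n=e^{O(n)}\kappa^n.$$
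This proves the upper bound for $\mathrm{Th}$.

### E.2. A Covering Argument

Put $\delta=(1-\varepsilon)/4$.

**Claim 3.** *Let $G\subseteq\mathcal L[h]$ have $P_h(G)\ge1-\delta$. Suppose that for each $Q\in\mathcal F$ with $Q(\mathcal L[h])\ge\delta$ there is a set $T$ with $Q(G\setminus T)\le\delta$ and $P_h(T)\le\eta$. Then $N_{\mathcal F}(n,\varepsilon)\ge2\delta/\eta$.*

*Proof.* Take a mixture of size $M$ within $\varepsilon$ of $P_h$. Choose $T_j$ for each component, with $T_j=\emptyset$ if $Q_j(\mathcal L[h])<\delta$. The set $G\setminus\bigcup_jT_j$ has probability at most $\delta$ under the mixture, and at least $1-\delta-M\eta$ under $P_h$. Hence $M\eta\ge2\delta$. ∎

In each case below, $Q$ denotes a component with $Q(\mathcal L[h])\ge\delta$.

### E.3. Mallows Components

Let $h$ place one actor above all others, with no further relations, and let $G=\mathcal L[h]$. Under dispersion $\lambda$, any given actor comes first with probability at most
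$$\Big(\sum_{j<n}e^{-\lambda j}\Big)^{-1}\le\frac e{\min(n,1/\lambda)}.$$
Hence $\lambda\ge\delta/e$, and the mean distance from the centre is at most $n/\lambda\le en/\delta$.

Let $T$ be the Kendall ball of radius $en/\delta^2$ about the centre. Then $Q(T)\ge1-\delta$. Applying (1) to the vector $(\xi_k)$ gives $|T|\le e^{O(n)}$. Claim 3 applies with $\eta=e^{O(n)}/(n-1)!$.

### E.4. Plackett-Luce Components

Let $h$ be the $(m,1,f)$-order with $m=\lceil n/\log n\rceil$, so that $L(h)=n!/m!\ge n!\,e^{-2n}$. The chain divides the free actors of a linear extension into gaps of sizes $n_0,\dots,n_m$. Under $P_h$ this is a uniform composition of $f$, so
$$E\sum_in_i^2=f+\frac{2f(f-1)}{m+2}\le3f\log n.$$
Let $G$ consist of the linear extensions with $\sum_in_i^2\le3f\log n/\delta$. Then $P_h(G)\ge1-\delta$. On $G$, the weighted arithmetic-geometric mean inequality gives
$$\prod_in_i!\le\prod_in_i^{n_i}\le\Big(\sum_in_i^2/f\Big)^f\le(3\log n/\delta)^n.$$

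Write $\alpha_v=\log w_v$. Two chain actors whose $\alpha$-values lie in one unit interval are correctly ordered with probability at most $3/4$. Disjoint pairs are ordered independently. Since $Q(\mathcal L[h])\ge\delta$, each unit interval contains the $\alpha$-values of $O(1)$ chain actors.

For a free actor $v$, let $z_v$ count the chain actors listed before $v$, and let $z_v^0$ count those of larger weight. Then
$$E_Q|z_v-z_v^0|\le\sum_{u\text{ in the chain}}e^{-|\alpha_u-\alpha_v|}=O(1).$$
So $T=\{y\in G:\|z-z^0\|_1\le An\}$ has $Q(G\setminus T)\le\delta$ for a constant $A$. A linear extension is determined by $z$ and the orders within gaps. By (1), $|T|\le e^{O(n)}(\log n)^n$. Claim 3 applies with $\eta=e^{O(n)}(\log n)^n/n!$.

A bucket order extending $h$ separates the chain actors and leaves at most two values for each $z_v$. It therefore also contains at most $e^{O(n)}(\log n)^n$ lists of $G$, which proves the covering statement in the Introduction.

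### E.5. Thurstone Components

Put
$$\kappa=\lfloor\sqrt{\log n}\rfloor,\qquad b=\lfloor\sqrt n\rfloor,\qquad r=\lfloor(1-1/\kappa)n/b\rfloor,\qquad f=n-rb.$$
Then $\varphi=f/n$ lies in $[1/\kappa,2/\kappa]$. Let $h$ be the $(r,b,f)$-order, with buckets $A_1\succ\dots\succ A_r$. We have
$$L(h)=(b!)^r\,n!/(rb)!\ge e^{-n}b^nr^f.\tag{8}$$
Let $G$ consist of the linear extensions in which every run of at least $n^{1/4}$ positions has a fraction of free actors between $\varphi/2$ and $2\varphi$. Hoeffding's inequality for sampling without replacement and a union bound give $P_h(G)\to1$.

**Thresholds.** For $1\le j<r$, continuity lets us choose $t_j$ with
$$\sum_{v\in A_j}\Pr(X_v>t_j)=\sum_{v\in A_{j+1}}\Pr(X_v<t_j)=:\beta_j.$$
If $A_j$ precedes $A_{j+1}$, then one of these two buckets has no score on the wrong side of $t_j$. Hence $\delta\le2e^{-\beta_j}$. With $t_0=-\infty$, $t_r=\infty$ and $I_j=(t_{j-1},t_j]$, we get
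$$\sum_{v\in A_j}\Pr(X_v\notin I_j)\le2\log(2/\delta).\tag{9}$$
In particular each $I_j$ is nonempty, so the thresholds increase. Split each bounded $I_j$ into $\kappa$ equal *cells*. Each of the two unbounded intervals is a single cell.

**Types.** Given the scores, we classify the actors.

- An actor $v\in A_j$ is *settled* if $I_j$ is bounded, $\Pr(X_v\notin I_j)\le n^{-1/4}$, and its score lies in $I_j$.
- A free actor whose score lies in a bounded $I_j$ is *pinned* if $\Pr(X_v\in I_j)\ge r^{-1/2}$.
- Such a free actor is *flat* if it is not pinned and its density varies by at most a factor two on $I_j$.
- All other actors are *exceptional*.

For a settled actor, the Gaussian tail gives $\mu_v\in I_j$ and $\sigma_v=O(|I_j|/\kappa)$.

A free actor in a bounded $I_j$ is pinned or flat whenever $|X_v-\mu_v|\le\frac12\sigma_v\sqrt{\log r}$. Indeed, if $|I_j|\ge\sigma_vr^{-1/4}$, then $I_j$ has probability at least a constant times $r^{-1/4}r^{-1/8}$, which exceeds $r^{-1/2}$. Otherwise the log-density varies on $I_j$ by $O(r^{-1/4}\sqrt{\log r})$.

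**Typical scores.** For a suitable constant $A$, the following hold together with probability at least $1-\delta$.

(a) Each $I_j$ contains a score from $A_j$. By (9) and independence, this fails with probability at most $r(2\log(2/\delta)/b)^b$.

(b) Apart from free actors in the unbounded intervals, at most $n/(2\log n)$ actors are exceptional. By (9) and the preceding paragraph, their expected number is $O(b+rn^{1/4}+nr^{-1/8})=O(n^{15/16})$.

(c) The differences between the cell indices of $X_v$ and $\mu_v$, over settled actors, have $\ell^1$ norm at most $An$. Each actor contributes $O(1)$ to the mean of this norm.

(d) If a bounded $I_j$ holds $F_j$ flat actors, each of its cells holds at most $8F_j/\kappa+9\log^2n$ of them. These counts are sums of independent indicators, and the mean for a cell is at most $2EF_j/\kappa$. By Chernoff bounds, with probability $1-o(1)$ every such count $S$ satisfies $ES/2-\log^2n\le S\le2ES+\log^2n$, which gives the assertion.

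Let $T$ be the set of lists in $G$ produced by some scores satisfying (a)–(d). Then $Q(G\setminus T)\le\delta$.

**Counting $T$.** Consider such scores. The list is a linear extension, so by (a) the only buckets meeting $I_j$ are $A_{j-1}$, $A_j$ and $A_{j+1}$. By the definition of $G$, the interval $I_j$ then holds at most $4b$ actors, of whom at most $8\varphi b$ are free. Thus at most $n/\log n$ actors are exceptional, and each cell holds at most $65\varphi b/\kappa$ flat actors.

Call a cell *heavy* if it holds more than $260b/\kappa$ actors. In a heavy cell, a fraction at least $\varphi/2$ of the actors are free and at most $\varphi/4$ are flat. If $W$ actors are pinned and $Z$ actors lie in heavy cells, it follows that
$$Z\le4\kappa(W+n/\log n).$$
Since $\kappa\log\kappa=o(\log n)$, we get $\kappa^Z\le e^nr^{W/2}$. The number of ways to order the actors within their cells is therefore at most
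$$(260b/\kappa)^{n-Z}(4b)^Z\le e^{O(n)}(b/\kappa)^n\,r^{W/2}.$$

It remains to count assignments of actors to cells. There are at most $4^n$ choices of types. Given the types, the exceptional actors have at most $n^{n/\log n}=e^n$ assignments. The settled actors have $e^{O(n)}$, by (c) and (1). Each flat actor has at most $r\kappa$ possible cells, and each pinned actor at most $\sqrt r\,\kappa$. For given types there are thus at most $e^{O(n)}(r\kappa)^fr^{-W/2}$ assignments.

The factors involving $W$ cancel, and $\kappa^f=e^{O(n)}$. So $|T|\le e^{O(n)}b^nr^f\kappa^{-n}$. By (8), Claim 3 applies with $\eta=e^{O(n)}\kappa^{-n}$.

### E.6. Arbitrary Independent Scores

We use the four-actor order which obstructs representation by intervals (Fishburn, 1970). Let $h$ have $k=\lfloor n/4\rfloor$ layers, each entirely above the next, with any remaining actors in a chain at the bottom. Each layer has four actors, whose only internal relations are $u\succ v$ and $u'\succ v'$. Take $G=\mathcal L[h]$.

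In layer $i$, let $p_i=\Pr(X_v<X_u)+\Pr(X_{v'}<X_{u'})$. These $2k$ violations are independent, so $\sum_ip_i\le\log(1/\delta)$.

The events $\{X_v<X_{u'}\}$ and $\{X_{v'}<X_u\}$ are independent, and together they force a violation. One of them, say $E_i$, therefore has $Q(E_i)\le\sqrt{p_i}$.

Let $T$ be the event that fewer than $k/12$ of the $E_i$ occur. Since $\sum_i\sqrt{p_i}=O(\sqrt k)$, Markov's inequality gives $Q(T)\ge1-\delta$. Under $P_h$ the $E_i$ are independent, each with probability $1/6$, so $P_h(T)\le e^{-k/72}$ by Hoeffding's inequality. Claim 3 gives the last lower bound. ∎
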